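# One Block Shuffle per State: A Sharp Mixing Theorem for the Randomization behind Conformal Prediction in Hidden Markov Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Conformal prediction for a Hidden Markov Model (HMM) can be calibrated by fixing a state $i$ and permuting the $i$-blocks of the trajectory. This uses only part of the available symmetry, since all sequences with the same initial state and transition counts are equally likely. We ask whether block permutations at different states recover the rest, and how many are needed. We prove that shuffling the blocks of each of the $n$ states **once**, in any order and from any starting sequence, gives a law within total variation distance $Cn\sqrt\rho$ of the uniform law on all such sequences. Here $C$ is universal, and $\rho$ is an explicit function of the counts that is of order $1/T$ for a trajectory of length $T$ from an irreducible chain. The bound is sharp up to the constant, jointly in $n$ and $\rho$. When all transitions are frequent, no state can be left out. When $n\sqrt\rho$ is of order one, a parity invariant can defeat any number of shuffles. We deduce a finite-length converse to the block exchangeability lemma of Diaconis and Freedman, and a valid conformal procedure whose block shuffles approximate the fully conditional $p$-value of every score.

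## 1 Introduction

Nettasinghe, Chatterjee, Tipireddy and Halappanavar (2023) obtain finite-sample prediction sets for HMMs by permuting the excursions of the data from one fixed state. We study what these permutations achieve when the state is allowed to vary.

**Problem of randomizing a trajectory by block permutations:** Let $x=(x_1,\dots,x_T)$ be a sequence in which each of the states $1,\dots,n$ occurs, where $n\ge2$. Let $N_{uv}$ count its transitions from $u$ to $v$. The *class* $[x]$ consists of all sequences with the same first state and the same counts, and $U$ denotes the uniform law on $[x]$.

An *$i$-block* runs from one occurrence of $i$ up to, but not including, the next. The *block shuffle* $K_i$ puts the $i$-blocks in uniformly random order. The part before the first $i$ and the part from the last $i$ onward stay in place. Can a succession of block shuffles approximate $U$, and how many does it take?

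**Available results and their limitations:** Every $K_i$ preserves $U$, which suffices for conformal validity. However, block permutations need not even connect the class. The sequences $132142$ and $142132$ lie in the same class, yet no block permutation moves either of them. The known connectivity and mixing results for such classes (Sec. 2.2) allow moves that act at two different states at once. To our knowledge, no mixing bound is available for block shuffles.

**Main contributions:**

1. One *sweep* $K_1K_2\cdots K_n$ comes within $Cn\sqrt\rho$ of $U$ from every starting sequence (Theorem 3.1). The number of shuffles does not grow with $T$. For a fixed irreducible chain, the error decreases as $T^{-1/2}$.
2. The bound is attained up to a constant, for every odd $n\ge5$ and at every scale of $\rho$. The number $n$ of shuffles is also optimal (Theorem 4.1).
3. If $n^2\rho$ is small, any two members of a class differ by at most $2n-1$ block permutations. On such classes, exchangeability of the blocks is equivalent to partial exchangeability (Corollary 3.2).
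4. Sweeps give a conformal procedure for HMMs that is valid at every sample size and approximates the $p$-value obtained by conditioning on the sufficient statistic (Corollary 3.3).

**Motivation:** A randomization test learns nothing from a statistic that its randomization leaves fixed. Permuting $i$-blocks fixes the count of every pattern $u,v,w$ with $v\ne i$, so the choice of $i$ determines which departures from the model can be seen. Our result shows that one sweep removes this dependence.

## 2 Preliminaries and Related Work

This section recalls the role of blocks in conformal prediction and reviews other ways of randomizing within a class.

### 2.1 Block Permutations in Conformal Prediction

A law on sequences is *partially exchangeable* if it is constant on each class. Diaconis and Freedman (1980) showed that partial exchangeability makes the $i$-blocks exchangeable. From this they deduced that recurrent partially exchangeable processes are mixtures of Markov chains.

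Nettasinghe et al. (2023) apply block exchangeability to the chain of state–observation pairs, following the group-based approach of Chernozhukov et al. (2018). Basarkar et al. (2026) use the same method for observed chains. Both use the blocks of a single state for each candidate continuation. The uniform law on an entire class appears in the Markov compression model of Vovk et al. (2005) and in the exact tests of Besag and Mondal (2013).

### 2.2 Randomizing over an Entire Class

Diaconis and Freedman (1980, Sec. 4) connect each class by exchanging two segments that have the same first state and the same last state. These two states may differ, so the move is more general than a permutation of $i$-blocks. Kandel et al. (1996) studied a chain of such swaps without bounding its mixing time. They also gave an exact sampler based on Euler tours and random arborescences.

Anari (2026) proved nearly linear mixing for a walk on Euler tours that breaks a tour at one vertex and repairs it at another. This yields a sampler with running time $\widetilde O(T^{3/2})$, since improved to $\widetilde O(T)$ (arXiv:2612.48814). Those moves connect every class, whereas block shuffles do not, so these results do not answer our question. We do not claim a faster sampler.

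Our proof uses the classical enumeration of products of long cycles. The formula in Lemma A.2 is due to Boccara (1980), and bounds of the kind stated there are due to Zagier (1995). Lemma A.1 is the standard hook-character calculation (see Stanley, 1981), written for general matrices. We include short proofs of both.

## 3 Recovering Partial Exchangeability via Block Shuffles

We first define $\rho$. We then describe the conformal procedure and state the guarantees.

### 3.1 The Escape Conductances of a Trajectory

Let $G$ be the directed multigraph with $N_{uv}$ edges from $u$ to $v$ and one extra edge $e_*$ from $x_T$ to $x_1$. The in-degree and out-degree of $v$ both equal the number $d_v$ of occurrences of $v$. For the random walk on $G$, define

$$
c_k=d_k\,\mathbb P_k\{\text{the walk visits }\{k+1,\dots,n\}\text{ before returning to }k\},
\qquad
\rho=\sum_{k=1}^{n-1}\frac1{c_k}. \tag{1}
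$$

These quantities depend only on the class.

Let $L(G)$ be the Laplacian, that is, the degree matrix minus the adjacency matrix. Let $D_k$ be its leading $k\times k$ minor, with $D_0=1$. The Schur complement formula gives $c_k=D_k/D_{k-1}$.

The walk has stationary law $d_v/T$. Hence $d_k\mathbb P_k\{\text{hit }n\text{ before returning}\}$ equals $T$ divided by the expected commute time between $k$ and $n$ (Aldous and Fill, 2002, Ch. 2). If $t_{\rm com}$ is the largest expected commute time, then

$$
\rho\le (n-1)\,t_{\rm com}/T. \tag{2}
$$

For a trajectory of a fixed irreducible chain, $t_{\rm com}$ converges almost surely to a finite limit.

### 3.2 Conformal Prediction with a Sweep

Consider an HMM with finite state and observation spaces and unknown parameters. We are given $(X_t,Y_t)_{t\le T}$ and $Y_{T+1},\dots,Y_{T+T_1}$, and we seek a prediction set for $X_{T+1},\dots,X_{T+T_1}$.

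A *forward sweep* of a labelled sequence applies $K_1,\dots,K_n$ to its states, skipping any state that does not occur. It then deals the observations belonging to each state uniformly at random to the occurrences of that state. A *backward sweep* uses the order $K_n,\dots,K_1$. Algorithm 1 combines the two by the device of Besag and Clifford (1989).

> **Algorithm 1: Conformal prediction with a sweep**
>
> **Input:** the data, a level $\alpha$, a score $\psi$ on labelled sequences, and a number of replicates $r$.
>
> For each candidate $\chi$ for the $T_1$ unknown states:
>
> **Step 1:** Complete the data with $\chi$ to obtain a labelled sequence $Z$.
>
> **Step 2:** Apply a backward sweep to $Z$ to obtain $Z^*$.
>
> **Step 3:** Apply $r$ independent forward sweeps, each starting from $Z^*$, to obtain $Z^1,\dots,Z^r$.
>
> **Step 4:** Set $\hat q(\chi)=\big(1+\#\{l:\psi(Z^l)\ge\psi(Z)\}\big)/(r+1)$.
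>
> **Output:** $\mathcal C_{1-\alpha}=\{\chi:\hat q(\chi)>\alpha\}$.

### 3.3 Theoretical Analysis of a Sweep

Write $K=K_1\cdots K_n$ and $\Delta=\max_{x'\in[x]}d_{\rm TV}(K(x',\cdot),U)$. Throughout, $C$ and $c$ denote positive universal constants whose values may change.

**Theorem 3.1 (one shuffle per state suffices).** *For every class,*

$$
\Delta\le Cn\sqrt\rho\le C\sqrt{n^3t_{\rm com}/T}.
$$

The numbering of the states is arbitrary, so the theorem applies to every order of the sweep.

The proof is in Appendix B, and its idea is as follows. A sequence is an Euler tour of $G$, described by pairing the incoming and outgoing edges at each state. The shuffle $K_k$ redraws the pairing at $k$, subject to the tour remaining a single cycle. Only this constraint carries information about the starting sequence.

Parallel edges are indistinguishable in the sequence, so we may label them at random. We show that two independent labellings impose nearly independent constraints, apart from a sign. A second-moment argument then shows that the starting sequence is forgotten. The main difficulty is that each shuffle conditions all later ones on a rare event. Lemma B.2 shows that this conditioning creates only $O(1)$ new coincidences between the two copies per shuffle, however long the sequence is.

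**Corollary 3.2 (a finite converse to block exchangeability).** *If $n^2\rho\le c$, any two members of $[x]$ are related by at most $2n-1$ block permutations. A law that is invariant under the block permutations of every state is therefore constant on $[x]$.*

*Proof.* Choose $c$ so that $\Delta<1/2$. For $x',x''\in[x]$, the supports of $K(x',\cdot)$ and $K(x'',\cdot)$ each contain more than half of the class, so they intersect. Go forward from $x'$ to a common point and then backward to $x''$. The two middle permutations both act at state $n$ and merge into one. ∎

For a labelled sequence $Z$, let $\Omega(Z)$ be the set of labelled sequences with the same first state, state transition counts and state–observation counts. The *fully conditional* $p$-value $q^*(\chi)$ is the fraction of $Z'\in\Omega(Z)$ with $\psi(Z')\ge\psi(Z)$.

**Corollary 3.3 (validity and accuracy of Algorithm 1).** *Under every mixture of HMMs, $\mathcal C_{1-\alpha}$ contains the true states with probability at least $1-\alpha$. Moreover, for any data, score and candidate, with probability at least $1-\delta$ over the sweeps,*

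$$
|\hat q(\chi)-q^*(\chi)|\le Cn\sqrt\rho+\frac1{r+1}+\sqrt{\frac{\log(2/\delta)}{2r}},
$$

*where $n$ and $\rho$ are computed from the completed state sequence.*

*Proof.* Given $\Omega(Z)$, the true $Z$ is uniform on it. Each $K_i$ is a symmetric matrix, and every state sequence in the class admits the same number of assignments of observations. The forward and backward kernels are therefore transposes of each other. So, given $Z^*$, the sequences $Z,Z^1,\dots,Z^r$ are i.i.d., which proves validity.

From any $Z^*$, the forward kernel is within $\Delta$ of the uniform law on $\Omega(Z)$. Theorem 3.1 and Hoeffding's inequality give the second claim. ∎

### 3.4 Practical Considerations

**Cost:** A sweep of a sequence of length $T$ takes $O(nT)$ operations. The $c_k$ are the pivots in Gaussian elimination on $L(G)$, so $\rho$ takes $O(n^3)$ operations once the counts are known.

**Observation space:** The bound does not involve the number of observation symbols. The procedure does not require any state–observation pair to recur.

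**Repeated sweeps:** By submultiplicativity, $s$ sweeps have error at most $(2\Delta)^s$.

## 4 Extremal Examples and Optimality

The next result, proved in Appendix C, shows that neither the number of shuffles nor the error bound can be improved.

**Theorem 4.1 (optimality).**

*(a) Suppose that $N_{uv}\ge\delta T$ for all $u,v$, and fix a state. The sequences reachable from $x$ by any number of block permutations at the other states have $U$-measure at most $C_\delta/\sqrt T$, where $C_\delta$ depends only on $\delta$.*

*(b) For every odd $n\ge5$ and every integer $N\ge1$, there is a class with*

$$
\frac2{\sqrt N}\le n\sqrt\rho\le\frac3{\sqrt N}
\qquad\text{and}\qquad
\Delta\ge\frac c{\sqrt N}.
$$

*(c) For $N=1$, that class contains a sequence from which every succession of block shuffles stays at distance at least $1/2$ from $U$.*

**An abrupt transition:** Take a trajectory of a fixed chain with positive transition probabilities. After any $n-1$ block shuffles, the distance from $U$ is $1-O(T^{-1/2})$. After $n$ shuffles at distinct states, it is $O(T^{-1/2})$.

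**The threshold:** By (c), Corollary 3.2 fails if $c$ is replaced by $9$. Thus $n^2\rho\asymp1$ is the worst-case threshold both for mixing in one sweep and for block permutations to connect the class at all.

## 5 Discussion and Conclusion

The blocks of one state capture a small part of partial exchangeability. The blocks of all states, each shuffled once, capture it up to a worst-case error of order $\min\{1,n\sqrt\rho\}$. The theorem concerns individual sequences, so it needs no stationarity, reversibility or aperiodicity.

We have not optimized the constant. The bound is also uninformative when some state is visited only a few times, although Algorithm 1 remains valid in that case. Describing all the orbits of block permutations in this sparse regime remains open.

## Appendix A: Two Lemmas on Random Permutations

Let $V=\mathbf 1^\perp\subset\mathbb R^M$, and write $\det_V$ for the determinant on $V$.

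**Lemma A.1.** *For a uniform $M\times M$ permutation matrix $\xi$ and linear maps $A,B$ of $V$,*

$$
\mathbb E\,{\det}_V(I-\xi A)=1,
$$

$$
\mathbb E\big[{\det}_V(I-\xi A)\,{\det}_V(I-\xi B)\big]=M\int_0^1{\det}_V\big((1-t)I+tA^\top B\big)\,dt .
$$

*Proof.* Expand $\det_V(I-\xi A)=\sum_{r=0}^{M-1}(-1)^r\operatorname{tr}(\Lambda^r\xi\,\Lambda^rA)$. The exterior powers $\Lambda^rV$ are the hook representations of the symmetric group. They are absolutely irreducible and pairwise inequivalent, and $\Lambda^0V$ is trivial. Schur orthogonality gives the first identity. It also shows that the second expectation equals

$$
\sum_r\operatorname{tr}\Lambda^r(A^\top B)\Big/\binom{M-1}{r}.
$$

Now use $\binom{M-1}{r}^{-1}=M\int_0^1t^r(1-t)^{M-1-r}\,dt$. ∎

**Lemma A.2.** *Let $A,B$ be bijections from one $d$-element set to another that disagree at exactly $s$ points. The number of bijections $\omega$ for which $\omega A$ and $\omega B$ are both $d$-cycles is $(d-1)!\,p(A,B)$, where*

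$$
p(A,B)=\int_0^1\det\big((1-t)I+tA^{-1}B\big)\,dt .
$$

*If $A^{-1}B$ is odd, then $p=0$. If it is even, then*

$$
\frac2{s+2}\le p\le\min\Big\{1,\frac2s+\frac{16}{s^2}\Big\}\le\frac7{s+2}. \tag{3}
$$

*Proof.* For a permutation $\pi$ of $d$ points, $\det_V(I-\pi)$ is $d$ if $\pi$ is a $d$-cycle and $0$ otherwise. Lemma A.1 gives the formula, because the direction $\mathbf 1$ contributes a factor $1$ to the integrand. Clearly $p\le1$.

The integrand is the product of $g_\ell(t)=(1-t)^\ell-(-t)^\ell$ over the cycle lengths $\ell\ge2$ of $A^{-1}B$. These lengths sum to $s$. Substituting $1-t$ for $t$ multiplies the integrand by the sign of $A^{-1}B$. So $p=0$ in the odd case, and $p=2\int_0^{1/2}\prod g_\ell$ in the even case.

For $t\in[0,1/2]$ and $\ell\ge2$, monotonicity of $\ell^p$ norms gives

$$
(1-2t)^{\ell/2}\le g_\ell(t)\le\big((1-t)^3+t^3\big)^{\ell/3}\le e^{-\ell t(1-t)}.
$$

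The left inequality yields $p\ge2/(s+2)$. The right one yields, for $s>0$,

$$
\frac p2\le\int_0^{1/2}(1-2t)e^{-st(1-t)}dt+\int_0^\infty2te^{-st/2}dt\le\frac1s+\frac8{s^2}.
$$

The last inequality in (3) follows by treating $s\le5$ and $s\ge6$ separately. ∎

## Appendix B: Proof of Theorem 3.1 (One Shuffle per State Suffices)

The second inequality of the theorem follows from (2). For the first, since $\Delta\le1$, we may assume that $n^2\rho$ is below a small universal constant. It suffices to treat the starting sequence $x$.

### B.1 Lifting to Euler tours

Regard the edges of $G$ as distinguishable. A *pairing* at $v$ is a bijection $\sigma_v:\operatorname{In}(v)\to\operatorname{Out}(v)$ from the incoming to the outgoing edges. A family $\sigma=(\sigma_1,\dots,\sigma_n)$ is a permutation of the edges. We call it a *tour* if it is a single cycle.

Listing the heads of the edges of a tour, starting with $e_*$, spells a member of $[x]$. Let $\Gamma$ be the group that permutes parallel edges and fixes $e_*$. Each member of $[x]$ is spelled by exactly $|\Gamma|$ tours, which form one orbit under conjugation by $\Gamma$.

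A tour consists of $d_k$ excursions from $k$. One contains $e_*$, and the others are the $k$-blocks. Hence $K_k$ lifts to redrawing $\sigma_k$ uniformly among the $(d_k-1)!$ pairings that give a tour.

Start from a uniform tour $\sigma$ spelling $x$. After $k$ shuffles we have the *hybrid* tour $(\omega_1,\dots,\omega_k,\sigma_{k+1},\dots,\sigma_n)$. Let $\mu$ be the law of the final tour $\omega$, and write $U$ also for the uniform law on tours. Both laws are $\Gamma$-invariant, so

$$
d_{\rm TV}(K(x,\cdot),U)=d_{\rm TV}(\mu,U). \tag{4}
$$

### B.2 A reference law

Call $\omega_{\le j}$ *acyclic* if these pairings close no cycle of edges. They then join the edges into paths, which form a multigraph $G_j$ on $\{j+1,\dots,n\}$ with unchanged degrees. Set $G_0=G$. Let $M_k$ be the number of non-loop edges leaving $k$ in $G_{k-1}$.

Suppose $M_k\ge1$. By following the loops at $k$, an acyclic extension $\omega_k$ induces a bijection $\xi_k$ from the $M_k$ non-loop incoming edges to the $M_k$ non-loop outgoing edges. Inserting the loops one at a time shows that each $\xi_k$ arises from $(d_k-1)!/(M_k-1)!$ pairings. There are thus $M_k(d_k-1)!$ acyclic extensions.

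Let $\nu$ be the first $k\le n-1$ with $M_k<c_k/2$, and let $\nu=n$ if there is none. Note that $M_k$ is determined by $\omega_{<k}$, and that

$$
M_k\ge c_k/2\ge1/(2\rho)\ge2n\qquad\text{for }k<\nu.
$$

Let $\mu^\circ$ and $U^\circ$ be the laws of the stopped record $\omega_{<\nu}$ under $\mu$ and $U$. Let $R$ be its law when each $\omega_k$ is a uniform acyclic extension. Under $R$, each $\xi_k$ is uniform given the past.

Given $\omega_{<n}$, the last pairing has the same law under $\mu$ and $U$. Therefore

$$
\begin{aligned}
d_{\rm TV}(\mu,U)&\le d_{\rm TV}(\mu^\circ,U^\circ)+U^\circ\{\nu<n\}\\
&\le d_{\rm TV}(\mu^\circ,R)+2\,d_{\rm TV}(U^\circ,R)+R\{\nu<n\}.
\end{aligned} \tag{5}
$$

### B.3 The uniform law is close to the reference law

A subscript $S$ on a matrix denotes the principal submatrix indexed by $S$.

**Lemma B.1.** *Fix $G_{j-1}$ with $M=M_j>n$, and let $\xi_j$ be uniform. For $S\subseteq\{j+1,\dots,n\}$, the variable $\Theta=M\det L(G_j)_S$ satisfies*

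$$
\mathbb E\,\Theta=\det L(G_{j-1})_{S\cup\{j\}},\qquad
\mathbb E\,\Theta^2\le\frac M{M-n}(\mathbb E\,\Theta)^2 .
$$

*Proof.* Write $L=L(G_{j-1})$. Let $P_-$ be the $M\times|S|$ zero–one matrix recording which non-loop edges into $j$ have which tails in $S$. Let $P_+$ likewise record the heads of the non-loop edges out of $j$. Put $J=\mathbf 1\mathbf 1^\top/M$, $\Pi=I-J$ and $\bar L=L_S-P_-^\top JP_+$. Then, for a uniform permutation matrix $\xi$,

$$
L(G_j)_S=L_S-P_-^\top\xi P_+,\qquad \det L_{S\cup\{j\}}=M\det\bar L.
$$

In-degrees equal out-degrees, so $y^\top Ly=\frac12\sum_{u\to v}(y_u-y_v)^2$, where the sum runs over edges. For $y$ supported on $S$, the edges at $j$ alone give $y^\top L_Sy\ge\frac12(\|P_-y\|^2+\|P_+y\|^2)$. Since $\langle JP_-y,JP_+y\rangle\le\frac12(\|JP_-y\|^2+\|JP_+y\|^2)$, we obtain

$$
y^\top\bar Ly\ge\tfrac12\big(\|\Pi P_-y\|^2+\|\Pi P_+y\|^2\big). \tag{6}
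$$

By adding $\varepsilon I$ to $L_S$ and letting $\varepsilon\downarrow0$ at the end, we may assume that $\bar L$ is invertible. As $\xi-J=\Pi\xi\Pi$, we have

$$
\Theta=M\det\bar L\cdot{\det}_V(I-\xi B),\qquad B=\Pi P_+\bar L^{-1}P_-^\top\Pi .
$$

The map $B$ has rank at most $n-1$. It is also a contraction. Indeed, for $z\in V$ and $y=\bar L^{-1}P_-^\top z$,

$$
y^\top\bar Ly=\langle\Pi P_-y,z\rangle\le\tfrac12\big(\|\Pi P_-y\|^2+\|z\|^2\big),
$$

so (6) gives $\|Bz\|=\|\Pi P_+y\|\le\|z\|$.

By Lemma A.1, $\det_V(I-\xi B)$ has mean $1$ and second moment at most $M\int_0^1(1-t)^{M-1-n}dt=M/(M-n)$. ∎

For $0\le j\le k\le n-1$, define

$$
\Phi^k_j=\frac{M_1\cdots M_j\,\det L(G_j)_{\{j+1,\dots,k\}}}{D_k},\qquad \Phi^k=\Phi^k_{\min(k,\nu-1)}.
$$

By Lemma B.1, the stopped sequence in $j$ is an $R$-martingale starting at $1$. Step $j$ multiplies its second moment by at most $e^{4n/c_j}$. Hence

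$$
\mathbb E_R(\Phi^k-1)^2\le e^{4n\rho}-1\le8n\rho. \tag{7}
$$

On $\{\nu=k<n\}$ we have $\Phi^k/\Phi^{k-1}=M_k/c_k<1/2$. So one of $\Phi^k$ and $\Phi^{k-1}$ differs from $1$ by more than $1/3$. Chebyshev's inequality and a union bound give

$$
R\{\nu<n\}\le72n^2\rho. \tag{8}
$$

We next use the BEST and matrix-tree theorems (Stanley, 1999, Sec. 5.6). They state that $G_j$ has $W_j\prod_{v>j}(d_v-1)!$ tours, where $W_j=\det L(G_j)_{\{j+1,\dots,n-1\}}$ is the number of spanning trees directed toward $n$. Both counts are zero if $G_j$ is disconnected. For acyclic $\omega_{\le j}$, it follows that

$$
U(\omega_{\le j})=\frac{W_j}{W_0\prod_{v\le j}(d_v-1)!}. \tag{9}
$$

Thus $dU^\circ/dR=\Phi^{n-1}$, and (7) yields

$$
d_{\rm TV}(U^\circ,R)\le\sqrt{2n\rho}. \tag{10}
$$

### B.4 Signs and two copies of the sweep

Fix a reference pairing at each state, so that every pairing has a sign. We claim that $\eta=(\operatorname{sgn}\sigma_1,\dots,\operatorname{sgn}\sigma_{n-1})$ is uniform on $\{\pm1\}^{n-1}$.

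Join $u\ne v$ whenever $\max(N_{uv},N_{vu})\ge2$. Suppose the resulting graph has a component not containing $n$, and let $k$ be the largest state in that component. At most $n^2/4+1\le n^2/2$ edges of $G$ leave the component. An excursion of the random walk from $k$ traverses each edge $1/d_k$ times on average, and it must leave the component to reach a larger state. Hence $c_k\le n^2/2$, contradicting the smallness of $n^2\rho$. The graph is therefore connected.

Exchanging two parallel edges between $u$ and $v$ flips the signs at exactly $u$ and $v$. By connectivity, $\Gamma$ can flip the signs on any set of even size, and so on any prescribed subset of the first $n-1$ states. This proves the claim.

Let $\mu_\eta^\circ$ be the stopped law of the sweep given $\eta$. Let $R_\eta$ draw each $\omega_k$ uniformly among the acyclic extensions of sign $\eta_k$. Exchanging two non-loop outgoing edges shows that these are exactly half of the acyclic extensions. So $R$ is the average of the $R_\eta$, and

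$$
d_{\rm TV}(\mu^\circ,R)\le\max_\eta d_{\rm TV}(\mu_\eta^\circ,R_\eta). \tag{11}
$$

Fix $\eta$, and define a law $Q$ as follows. Draw two independent uniform tours $\sigma,\tilde\sigma$ spelling $x$, each conditioned to have signs $\eta$. For $k=1,\dots,n-1$, draw a common $\omega_k$ uniformly among the pairings that keep *both* hybrids tours.

To see that this is possible, let $A_k,B_k:\operatorname{Out}(k)\to\operatorname{In}(k)$ be the return maps of the two hybrids before step $k$. Each sends the first edge of an excursion from $k$ to its last edge. Both $\sigma_kA_k$ and $\tilde\sigma_kB_k$ are $d_k$-cycles, and $\sigma_k,\tilde\sigma_k$ have the same sign. Hence $A_k^{-1}B_k$ is even. By Lemma A.2 there are $(d_k-1)!\,p(A_k,B_k)>0$ choices for $\omega_k$.

For a single copy, step $k$ of the sweep is uniform on $(d_k-1)!$ pairings, all acyclic and of sign $\eta_k$. Its density relative to the corresponding step of $R_\eta$ is $M_k/2$ on those pairings. The product of the two copies' densities, multiplied by the step of $R_\eta$, is therefore $q_k$ times the step of $Q$, where

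$$
q_k=\frac{M_k}2\,p(A_k,B_k).
$$

Squaring the density of the mixture over $\sigma$ gives

$$
\mathbb E_{R_\eta}\Big(\frac{d\mu_\eta^\circ}{dR_\eta}\Big)^2=\mathbb E_Q\prod_{k<\nu}q_k. \tag{12}
$$

The maps $A_k$ and $B_k$ agree on the loops of $G_{k-1}$ at $k$. Let $F_k$ count their agreements on the other $M_k$ edges. Then (3) applies with $s=M_k-F_k$.

### B.5 The two copies have few coincidences

**Lemma B.2.** *For every $k\le n-1$ and $z\ge1$, we have $\mathbb E_Q\,z^{F_k/32}\le\exp(11n^2z)$.*

*Proof.* Fix $k$. For $0\le j<k$, put $S_j=\{j+1,\dots,k\}$. Let $\operatorname{Out}(S_j)$ and $\operatorname{In}(S_j)$ be the sets of edges of $G$ whose tail, respectively head, lies in $S_j$.

Starting with $e\in\operatorname{Out}(S_j)$, follow the pairings $\omega_{\le j}$ and $\sigma_{>k}$ until the first arrival in $S_j$. Let $a^j(e)$ be the last edge used. Define $b^j$ in the same way from $\tilde\sigma$. Both are bijections onto $\operatorname{In}(S_j)$.

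Call $e$ *indirect* if its path visits a state larger than $k$. This property is the same for both copies. Let $F^j$ count the indirect $e$ with $a^j(e)=b^j(e)$. Then $F_k=F^{k-1}$.

**Step 1: initial coincidences.** First omit the conditioning of $\tilde\sigma$ on $\eta$. Let $\gamma$ be an independent uniform element of the subgroup of $\Gamma$ that moves only edges from $\{k+1,\dots,n\}$ to $\{1,\dots,k\}$. Conjugation by $\gamma$ preserves the law of $\tilde\sigma$. For indirect $e$, it replaces $b^0(e)$ by $\gamma b^0(e)$.

Condition on $\sigma,\tilde\sigma$. The permutation $\gamma$ acts independently on at most $n^2/4$ families of parallel edges. In each family, the number $H$ of matches with $a^0$ satisfies $\mathbb E\binom Hr\le1/r!$, so $\mathbb Ez^H\le e^{z-1}$. The edge $e_*$ adds at most one match. Restoring the conditioning costs a factor of at most $2^{n-1}$. Thus

$$
\mathbb E_Q\,z^{F^0}\le2^{n-1}z\,e^{(z-1)n^2/4}\le e^{z(n+n^2/4)}. \tag{13}
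$$

**Step 2: how new coincidences arise.** Fix $1\le j<k$ and condition on $\sigma,\tilde\sigma,\omega_{<j}$. Start with $a=a^{j-1}$ and $b=b^{j-1}$, and reveal $\omega_j$ one value at a time.

On learning that $\omega_j(g)=o$, *contract* $a$: delete $o$ from its domain and $g$ from its range, and send $a^{-1}(g)$ to $a(o)$. Here $a(o)\ne g$, because the new hybrid is a tour. Contract $b$ in the same way. When all values have been revealed, the maps are $a^j$ and $b^j$.

Give each domain element $e$ an *$a$-chain*, initially the list $(e)$. A contraction appends the $a$-chain of $o$ to that of $a^{-1}(g)$. Define $b$-chains likewise. The final chains do not depend on the order of revealing. Call $e$ a *reunion* if $a(e)=b(e)$ but its two chains differ. Initially there are none. Let $\beta_j$ be their final number.

If an element counted by $F^j$ has identical chains, then $a^{j-1}$ and $b^{j-1}$ agree on every member of that chain, and at least one member is indirect. Distinct $a$-chains are disjoint, so

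$$
F^j\le F^{j-1}+\beta_j. \tag{14}
$$

Call the revealing of $g=\omega_j^{-1}(o)$ *critical* if, for the current maps,

$$
g\in\{ab^{-1}a(o),\ ba^{-1}b(o)\}.
$$

We claim that only a critical step can increase the number of reunions, and by at most two. Apart from the deleted $o$, only $e=a^{-1}(g)$ and $e'=b^{-1}(g)$ are affected.

- If $e=e'$ and $e$ is a reunion afterward, then $e$ or $o$ was one before. The number does not increase.
- If $e\ne e'$, the new maps agree at $e$ only if $b(e)=a(o)$, and at $e'$ only if $a(e')=b(o)$. These are the two critical cases.

**Step 3: critical steps are rare.** Put $d=d_j$. Consider any adaptive rule that chooses edges $o$ and reveals at most $\lfloor d/2\rfloor$ values $\omega_j^{-1}(o)$. Contract the return maps $A_j,B_j$ along the way as well.

Suppose that $r$ values remain unrevealed, and that the contracted return maps $A,B$ disagree at $s$ points. The rest of $\omega_j$ is uniform among $(r-1)!\,p(A,B)>0$ possibilities. One more feasible value produces maps $A',B'$ with $s'\ge s-3$ disagreements. By (3), its conditional probability is

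$$
\frac{(r-2)!\,p(A',B')}{(r-1)!\,p(A,B)}
\le\frac1{r-1}\cdot\frac72\cdot\frac{s+2}{s'+2}
\le\frac9{r-1}\le\frac{18}d .
$$

Each step is therefore critical with conditional probability at most $36/d$. For an integer $y\ge1$, a union bound over sets of $y$ steps gives

$$
\mathbb P\{\text{at least }y\text{ critical steps}\}\le18^y/y!\,. \tag{15}
$$

**Step 4: half of the values expose many reunions.** Mark each $f\in\operatorname{In}(S_j)$ independently with probability $1/16$. As long as some marked $f$ has its current $a^{-1}(f)$ or $b^{-1}(f)$ in $\operatorname{Out}(j)$, reveal $\omega_j^{-1}$ at such an edge. Stop after $\lfloor d/2\rfloor$ steps at the latest.

Fix $\omega_j$. Each edge of $\operatorname{Out}(j)$ lies on exactly one final $a$-chain and one final $b$-chain. It can be queried only if one of them leads to a marked $f$. The expected number of such edges is at most $d/8$. By Markov's inequality, the exploration is completed within its budget with probability at least $3/4$.

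If $\beta_j\ge32y$, then with probability at least $1/2$, at least $2y$ final reunions lead to marked edges. This holds because $\mathrm{Bin}(32y,1/16)$ has median $2y$. With probability at least $1/4$, both events occur. The exploration has then created at least $2y$ reunions, so it has made at least $y$ critical steps. By (15),

$$
Q\{\beta_j\ge32y\mid\sigma,\tilde\sigma,\omega_{<j}\}\le4\cdot18^y/y!\,.
$$

This also holds for $y=0$. Consequently,

$$
\mathbb E_Q\big[z^{\beta_j/32}\mid\sigma,\tilde\sigma,\omega_{<j}\big]\le\sum_{y\ge0}z^{y+1}\,\frac{4\cdot18^y}{y!}=4ze^{18z}\le e^{20z}.
$$

Combining this with (13) and (14) gives $\mathbb E_Qz^{F_k/32}\le e^{z(n^2/4+21n)}\le e^{11n^2z}$. ∎

### B.6 Completing the proof

Let $\bar q_k=q_k$ on $\{k<\nu\}$ and $\bar q_k=1$ otherwise. Put $\lambda_k=\rho c_k$, so that $\sum_k1/\lambda_k=1$. On $\{k<\nu\}$ we have $\lambda_k\le2\rho M_k$, and there are two cases.

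- If $F_k\le M_k/2$, then (3) gives $q_k\le\exp((2F_k+16)/M_k)$. Hence $q_k^{\lambda_k}\le e^{\rho(4F_k+32)}$.
- If $F_k>M_k/2$, then $F_k>1/(4\rho)$ and $q_k\le M_k/2<F_k$. Hence $q_k^{\lambda_k}\le F_k^{4\rho F_k}$.

It follows that

$$
\mathbb E_Q\,\bar q_k^{\lambda_k}\le e^{32\rho}\,\mathbb E_Qe^{4\rho F_k}+\sum_{m>1/(4\rho)}m^{4\rho m}\,Q\{F_k\ge m\}.
$$

By Jensen's inequality and Lemma B.2 with $z=e$, the first term is at most $1+Cn^2\rho$.

For the sum, apply Markov's inequality and Lemma B.2 with $z=m/(352n^2)\ge1$. The $m$-th term is at most

$$
\big(352e\,n^2m^{128\rho-1}\big)^{m/32}.
$$

Since $\rho$ is small, every $m$ in the sum satisfies $m\ge32$ and $m^{128\rho-1}\le(4\rho)^{1-128\rho}\le8\rho$. The sum is therefore at most $\sum_{m\ge32}(2816e\,n^2\rho)^{m/32}\le Cn^2\rho$.

Hölder's inequality with exponents $\lambda_k$ now bounds (12) by $1+Cn^2\rho$. By Cauchy–Schwarz and (11), $d_{\rm TV}(\mu^\circ,R)\le Cn\sqrt\rho$. Substituting this bound, (8) and (10) into (5) proves the theorem. ∎

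## Appendix C: Proof of Theorem 4.1 (Optimality)

**Part (a).** Number the states so that the omitted one is $1$. Let $H$ count the occurrences of the pattern $2,1,2$. It depends only on the pairing at $1$, so block permutations at the other states preserve it.

In (9) we have $W_0\ge(\delta T)^{n-1}$, by counting stars directed toward $n$. Also $W_1\le T^{n-2}$. So under $U$, each pairing at $1$ has probability at most $\delta^{1-n}/d_1!$.

Under a uniform pairing, $H$ is hypergeometric with population $d_1$ and parameters $N_{21},N_{12}$. Each of $N_{21}$, $N_{12}$, $d_1-N_{21}$ and $d_1-N_{12}$ is at least $\delta T$, so the variance is at least $\delta^4T$. A hypergeometric variable is distributed as a sum of independent Bernoulli variables, and so its largest atom is at most $C$ divided by its standard deviation. Every level set of $H$ thus has $U$-measure at most $C\delta^{-n-1}T^{-1/2}$. Since $n\le\delta^{-1/2}$, part (a) follows.

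**The example.** Let $n=2m+1$ with $m\ge2$. The states are the *spokes* $1,\dots,m$, the *hub* $h=m+1$, and the set $\mathcal B=\{m+2,\dots,n\}$. Take the following edges:

- $N$ in each direction between every spoke and every state of $\mathcal B$;
- $N'$ in each direction between every spoke and the hub;
- $N'$ in each direction between any two states of $\mathcal B$;
- the edge $e_*$, which is a loop at $n$.

We let $N'\to\infty$ with $m$ and $N$ fixed. Put $M=m^2N$. Then $c_h=MN'/(N'+mN)$, and $c_k\ge N'$ for every other $k$. So $\rho\to1/M$, which gives the stated bounds on $n\sqrt\rho$ for large $N'$.

To build $x$, begin with a tour of the hub–spoke edges. For each spoke $j$ and each $u\in\mathcal B$, insert $N$ detours $j\to u\to j$. Inside one detour to $n$, insert a tour of the edges within $\mathcal B$. In the resulting tour, a visit to $\mathcal B$ that begins with $j\to u$ always ends with $u\to j$.

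**Part (c).** Let $N=1$. No parallel edges join $\mathcal B$ to its complement. Hence $\prod_{v\le h}\operatorname{sgn}\sigma_v$ is $\Gamma$-invariant and defines a function on $[x]$. A block permutation changes one pairing and keeps the tour a single cycle, so it preserves every sign.

Both values of this function occur. In the tour above, spoke $1$ and any $u\in\mathcal B$ are visited in the cyclic order $1,u,1,u$: take the detour from spoke $1$ to $u$, followed by the detour from spoke $2$ to $u$. Exchanging the two segments from $1$ to $u$ gives another tour, and it flips the signs at exactly $1$ and $u$.

Starting in the smaller of the two level sets proves (c). It also proves (b) for $N=1$.

**Part (b), $N\ge2$.** For a tour, let $\zeta$ send each of the $M$ edges leaving $\mathcal B$ to the next edge entering $\mathcal B$. By (4), it suffices to compare the laws of $\zeta$ under $\mu$ and $U$.

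Under either law, a given incoming edge of a spoke $j$ is paired with a given outgoing edge with probability at most $1/(d_j-1)$. So with probability $1-o(1)$, every passage outside $\mathcal B$ visits the hub. This event is determined by $\omega_{<h}$, and on it $\zeta$ is identified with $\xi_h$.

Under $U$, (9) shows that the conditional law of $\xi_h$ is proportional to $W_h$. Uniformly in $\omega_{\le h}$, we have $W_h=(1+o(1))\,m^{m-2}(N')^{m-1}$. Thus $\zeta$ is asymptotically uniform.

Under $\mu$, let $a$ send the first edge of each visit to $\mathcal B$ in the initial tour to its last edge. This is a uniform bijection subject to sending edges $j\to u$ to edges $u\to j$. On the event above, $\zeta$ is conditionally uniform subject to $\zeta a$ being an $M$-cycle. Its limiting density relative to the uniform law is therefore

$$
f(\zeta)=M\,\mathbb P_a\{\zeta a\text{ is an }M\text{-cycle}\}.
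$$

For two independent copies $a,b$, the permutation $a^{-1}b$ consists of $m^2$ independent uniform permutations of $N$ points. By the first identity of Lemma A.1, each contributes an expected factor $(1-t)^{N-1}$ to the integrand of Lemma A.2. Hence, with norms taken under the uniform law,

$$
\|f-1\|_2^2=M\int_0^1(1-t)^{M-m^2}dt-1=\frac{m^2-1}{M-m^2+1}\le\frac2N .
$$

Let $H+N$ count the edges $u\to j$ that $\zeta$ sends to an edge $j\to u$. Under the uniform law, $\mathbb EH=0$. Chatterjee (2007, Prop. 1.1) shows that if $\Sigma=\sum_iw_{i\pi(i)}$, with $\pi$ uniform and $w_{il}\in[0,1]$, then

$$
\mathbb P\{|\Sigma-\mathbb E\Sigma|\ge t\}\le2\exp\big(-t^2/(4\mathbb E\Sigma+2t)\big).
$$

This gives $\|H\|_4\le C\sqrt N$.

Under $f$, given $a$, the edge $\zeta(g)$ is uniform among the $M-1$ edges other than $a^{-1}(g)$. Exactly $N-1$ of these are reverses of $g$. Consequently,

$$
\big|\mathbb E[(f-1)H]\big|=N-\frac{M(N-1)}{M-1}=\frac{M-N}{M-1}\ge\frac34 .
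$$

Hölder's inequality now gives

$$
\tfrac34\le\|f-1\|_1^{1/2}\,\|f-1\|_2^{1/2}\,\|H\|_4 ,
$$

so $\|f-1\|_1\ge c/\sqrt N$. Taking $N'$ large enough proves (b). ∎
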